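# Islands of rapid mixing for dismantleable constraint graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be a fixed dismantleable constraint graph and $\Delta$ a degree bound. Dyer, Jerrum and Vigoda found highly skewed fugacities for which the Glauber dynamics on $H$-colorings mixes in time $O(n^2)$ on all $n$-vertex graphs of maximum degree at most $\Delta$. We ask how far these fugacities can be relaxed towards uniform ones. For almost every reflexive dismantleable $H$ on $h$ vertices, as $h\to\infty$, there are two sharp thresholds. Uniform fugacities give mixing time $O(n^2)$ if $\Delta\le(1-\varepsilon)\log_2h$, and exponential worst-case mixing time if $\Delta\ge(1+\varepsilon)\log_2h$. They can be reached from skewed fugacities along a rapidly mixing path if $\Delta\le(2-\varepsilon)\log_2\log_2h$, whereas every path meets exponentially slow mixing if $\Delta\ge(2+\varepsilon)\log_2\log_2h$. Between the two thresholds the region of rapid mixing is therefore disconnected. We also construct, for every sufficiently large fixed $\Delta$, dismantleable graphs for which this region has arbitrarily many components. Its homology can contain that of any finite simplicial complex, provided $\Delta$ is large in terms of the complex.

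# 1 Introduction

Graph homomorphisms model spin systems in which all interactions are hard constraints. Once the constraints are fixed, the only parameters left are the weights of the spins. Our subject is the shape of the set of weights for which local Markov chain sampling is efficient.

Let $G=(V_G,E_G)$ have $n$ vertices and maximum degree at most $\Delta$. Let $H=(V_H,E_H)$ have $h$ vertices, called *colors*, with loops allowed. An *$H$-coloring* is a map $\sigma:V_G\to V_H$ that takes edges to edges. Positive *fugacities* $\lambda(c)$ give $\sigma$ the weight $\lambda(\sigma)=\prod_v\lambda(\sigma(v))$. The total weight is $Z$, and the *Gibbs distribution* is $\pi(\sigma)=\lambda(\sigma)/Z$. One step of the *Glauber dynamics* is as follows.

G1. Select a uniformly random vertex $v$ of $G$.

G2. Resample its color from $\pi$, conditioned on the colors of all other vertices.

Brightwell and Winkler [5] showed that the constraint graphs for which these moves always connect the colorings are the *dismantleable* ones. Dyer, Jerrum and Vigoda [9] proved that for every such $H$ and every $\Delta$, some fugacities give spectral gap $\Omega(1/n)$, and hence mixing time $O(n^2)$, for all $G$. Their fugacities decrease very steeply along a dismantling order. On the other side, Cooper, Dyer and Frieze [7] showed that, except for trivial $H$, uniform fugacities give exponential mixing time once $\Delta$ is large. For related lower bounds on tori, see Jenssen and Keevash [12].

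For independent sets, the ground between these two results is well understood. The dynamics is rapid below the tree uniqueness threshold [1, 6, 19] and exponentially slow above it [10, 17]. One reaches all the subcritical fugacities by starting from a tiny one and increasing it. It is natural to hope for the same in general: start from the fugacities of [9], relax them continuously until mixing fails, and so obtain the whole region of rapid mixing.

We show that this fails for almost every dismantleable graph with a loop at each vertex. Over a range of degrees whose two ends we determine asymptotically, the uniform fugacities mix rapidly but lie on an island. Every route to them from the fugacities of [9] passes through exponentially slow mixing. Other constraint graphs have any number of islands, or islands with prescribed holes.

Two kinds of non-monotonicity were already known. Brightwell, Häggström and Winkler [4] constructed particular infinite graphs $G$ on which a phase transition disappears as the fugacity increases. Here, by contrast, we take the worst case over $G$. With *soft* constraints, the low-temperature antiferromagnetic Ising model is rapid in a strong field of either sign and slow in a weak field [6, 10, 15]. A quasirandom constraint graph can imitate a soft interaction. But each new color then has its own fugacity, so there may be a detour around the slow region. We find that such detours exist at small degree, and our main task is to exclude all of them at larger degree. We know of no earlier constraint graph whose region of rapid mixing was shown to be disconnected.

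Our upper bounds adapt the local gap criterion of Knabe [13]. Our lower bounds build on the analysis of random bipartite graphs by Galanis, Štefankovič and Vigoda [10]. The main new ingredient is a forbidden interval for a statistic of the dominant phase, which holds for all fugacities at once.

# 2 Definitions and results

Throughout, $\Delta\ge3$ and $\lg=\log_2$. Let $A$ be the adjacency matrix of $H$, with $A_{cc}=1$ for a loop. For $F\subseteq V_H$, let $\Gamma(F)$ be the set of colors adjacent to every member of $F$. For a vector $x$ indexed by colors, $x(S)=\sum_{c\in S}x(c)$.

A graph is *dismantleable* if it can be reduced to one vertex by repeatedly deleting a vertex whose neighborhood is contained in that of another. It is *reflexive* if every vertex has a loop. A color is *universal* if it is adjacent to all colors, including itself. A graph with a universal color is dismantleable. All constraint graphs in our proofs have one, which we denote by $0$.

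Fix $H$ and $\Delta$. A vector $\lambda\in(0,\infty)^{V_H}$ is called

- *rapid* if, for some $c>0$, the Glauber dynamics has spectral gap at least $c/n$ on every $G$ of maximum degree at most $\Delta$;
- *torpid* if, for some $c>0$ and all large $n$, the gap is at most $e^{-cn}$ on some such $G$ with $n$ vertices.

The constants may depend on $H$, $\Delta$ and $\lambda$. By the standard bounds [14, Ch. 12], the worst-case mixing time is $O(n^2)$ in the first case and $e^{\Omega(n)}$ in the second. Write $\mathcal R$ for the set of rapid vectors, $\mathcal P$ for the set with polynomial worst-case mixing time, and $\mathcal N$ for the set of vectors that are not torpid. Then
$$\mathcal R\subseteq\mathcal P\subseteq\mathcal N .$$
All three sets are invariant under scaling, and they shrink as $\Delta$ grows.

Let $\mathbf 1$ be the uniform vector. Call $\lambda$ *skewed* if a single color carries at least half of the total fugacity. The fugacities of [9] are skewed, whichever dismantling is used. If every color is folded directly into $0$, they belong to the convex set
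$$\mathcal B=\{\lambda>0:\ \lambda(V_H\setminus\{0\})\le\lambda(0)/(2\Delta)\}.$$
We have $\mathcal B\subseteq\mathcal R$ by Lemma 4 below.

**Theorem 1** *Fix $0<\varepsilon<1$. As $h\to\infty$, all but a fraction $o(1)$ of the reflexive dismantleable graphs on $h$ labeled vertices have a universal color and satisfy the following for every $\Delta\ge3$.*

*(a) The vector $\mathbf 1$ is rapid if $\Delta\le(1-\varepsilon)\lg h$, and torpid if $\Delta\ge(1+\varepsilon)\lg h$.*

*(b) If $\Delta\le(2-\varepsilon)\lg\lg h$, then a path in $\mathcal R$ joins $\mathbf 1$ to $\mathcal B$.*

*(c) If $\Delta\ge(2+\varepsilon)\lg\lg h$, then no connected subset of $\mathcal N$ contains both $\mathbf 1$ and a skewed vector.*

**Corollary 2** *For the graphs of Theorem 1 and $(2+\varepsilon)\lg\lg h\le\Delta\le(1-\varepsilon)\lg h$, the sets $\mathcal R$, $\mathcal P$ and $\mathcal N$ are disconnected. Moreover, the vector with $\lambda(0)=t$ and all other fugacities $1$ is rapid at $t=1$, torpid at some $t>1$, and rapid for all $t\ge2\Delta h$.*

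The corollary follows at once from (a), (c) and the inclusion $\mathcal B\subseteq\mathcal R$. Thus even moving the fugacities in the direction suggested by the dismantling can destroy rapid mixing.

The region can also be much more complicated than two pieces. Write $|\Sigma|$ for the geometric realization of a simplicial complex $\Sigma$.

**Theorem 3** *For every nonempty finite simplicial complex $\Sigma$ there is a $\Delta_0$ with the following property. For every $\Delta\ge\Delta_0$ there are a reflexive dismantleable graph $H$ and continuous maps*
$$\iota:|\Sigma|\to\mathcal R,\qquad p:\mathcal N\to|\Sigma|$$
*such that $p\circ\iota$ is homotopic to the identity. If $\Sigma$ consists of isolated points, $\Delta_0$ may be taken to be an absolute constant.*

In particular, the homology of $\Sigma$ embeds in that of each of $\mathcal R$, $\mathcal P$ and $\mathcal N$. At every sufficiently large fixed degree, the number of components is unbounded as $H$ varies. Our constant is large, and we do not know whether disconnection occurs for $\Delta=3$. The lower bounds are unconditional statements about the dynamics; we make no claim about the hardness of approximating $Z$.

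We use two published facts about random graphs.

F1. (Bonato, Kemkes and Prałat [3].) There are $(1+o(1))\,h\,2^{\binom{h-1}2}$ reflexive dismantleable (that is, cop-win) graphs on $h$ labeled vertices. All but a fraction $o(1)$ of them have a universal vertex.

F2. (Costello, Tao and Vu [8, §6].) Consider a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent. Suppose no off-diagonal entry takes any one value with probability more than $1/2$. Then the matrix is singular with probability $o(1)$ as $N\to\infty$, uniformly over the distributions of the entries.

# 3 Pair correlations

For a distribution $\mu$ on colorings, let $Q_vf=f-\mathbb E_\mu[f\mid\sigma(w),\,w\ne v]$. This is an orthogonal projection in $L^2(\mu)$. Put $\mathcal E_\mu(f)=\sum_v\|Q_vf\|^2$. The Glauber dynamics for $\mu$ has gap at least $1/(Cn)$ exactly when $\operatorname{Var}_\mu f\le C\,\mathcal E_\mu(f)$ for all $f$.

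**Lemma 4** *Suppose the conditional law of $\mu$ at each vertex $v$ depends only on the neighbors of $v$, and always gives probability at least $1-1/(2\Delta)$ to a fixed color $o_v$. Then $\operatorname{Var}_\mu\le2\mathcal E_\mu$.*

*Proof.* Update the same vertex in two copies of the chain, and couple optimally. The new colors agree unless the vertex has a disagreeing neighbor, in which case they differ with probability at most $1/(2\Delta)$. So the expected Hamming distance contracts by a factor $1-1/(2n)$. This bounds the gap [14, Thm. 13.1]. $\square$

For a distribution $\mu$ on two coordinates, let $\rho(\mu)$ be the least $\rho\ge0$ such that $(1-\rho)\operatorname{Var}_\mu\le\mathcal E_\mu$. We need two standard properties.

First, $\rho(\mu)$ is at most the maximal correlation of the coordinates. This is the second singular value of the matrix $\mu(a,b)/\sqrt{\mu_1(a)\mu_2(b)}$, where $\mu_1,\mu_2$ are the marginals. Indeed, on functions of mean zero, the two conditional expectations $P_1,P_2$ satisfy $\|P_1+P_2\|\le1+\|P_1P_2\|$. In particular, $\rho=0$ for a product distribution.

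Second, if $\mu'\propto e^U\mu$, then
$$\rho(\mu')\le\rho(\mu)+\max U-\min U.\tag{1}$$
To see this, write the variance and each term of $\mathcal E$ as a minimum mean square error, and compare the two measures as in [11]. This gives $1-\rho(\mu')\ge e^{\min U-\max U}(1-\rho(\mu))$.

The next lemma is Knabe's argument [13] in our setting.

**Lemma 5** *Suppose the Glauber dynamics for $\mu$ is irreducible. Suppose that for all $u\ne v$, the law of $(\sigma(u),\sigma(v))$ given any feasible coloring of the other vertices has $\rho\le\rho_{uv}=\rho_{vu}$. If $\sum_{v\ne u}\rho_{uv}\le1/2$ for all $u$, then $\operatorname{Var}_\mu\le2\mathcal E_\mu$.*

*Proof.* The nonzero eigenvalues of $Q_u+Q_v$ are at least $1-\rho_{uv}$. Hence $(Q_u+Q_v)^2\succeq(1-\rho_{uv})(Q_u+Q_v)$, that is,
$$Q_uQ_v+Q_vQ_u\succeq-\rho_{uv}(Q_u+Q_v).$$
Summing over pairs shows that $L=\sum_vQ_v$ satisfies $L^2\succeq L/2$. By irreducibility, the kernel of $L$ consists of the constants. $\square$

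It is convenient to let fugacities vanish temporarily. Call a vector $\lambda\ge0$ with $\lambda(0)>0$ *tame* if the following holds. For all sets $F,F'$ of at most $\Delta-1$ colors from the support of $\lambda$, the distribution on $\Gamma(F)\times\Gamma(F')$ proportional to $\lambda(a)A_{ab}\lambda(b)$ has $\rho\le1/(4\Delta)$. This depends only on the subgraph of $H$ induced by the support.

A positive tame vector is rapid by Lemma 5. We also need to restore missing colors with small positive fugacities. This takes more work, because a neighbor with such a color can create a large pair correlation.

**Lemma 6** *Every tame vector has a neighborhood in which all positive vectors are rapid. Consequently, if $\mathcal K$ is a compact set of tame vectors, then $\mathcal K+\zeta\mathbf 1\subseteq\mathcal R$ for all sufficiently small $\zeta>0$.*

*Proof.* Let $S$ be the support of the tame vector, and call the colors outside $S$ *rare*. Let $\lambda$ be a nearby positive vector. By (1), its restriction to $S$ satisfies the condition for tameness with $1/(3\Delta)$ in place of $1/(4\Delta)$. We may also take $\theta=\lambda(V_H\setminus S)/\lambda(0)$ as small as we wish in terms of $\Delta$.

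For $\sigma\sim\pi$, let $\xi$ be the coloring obtained by replacing each rare color by $0$. Let $\nu$ be the law of $\xi$, and $\pi_\xi$ the conditional law of $\sigma$. Under $\pi_\xi$, each vertex $v$ has color $\xi(v)$ with probability at least $1-\theta$, whatever the other colors are. Lemma 4 gives
$$\operatorname{Var}_{\pi_\xi}\le2\mathcal E_{\pi_\xi}.\tag{2}$$
Let $E_v$ be the event that neither $v$ nor any of its neighbors has a rare color. Then $\pi_\xi(E_v)\ge1-(\Delta+1)\theta\ge1/2$.

We first bound the gap for $\nu$. We have $\nu(\xi)\propto\lambda(\xi)\,\Xi(\xi)$, where $\Xi(\xi)$ is the sum over placements of rare colors compatible with $\xi$, each use of a rare color $c$ having weight $\lambda(c)/\lambda(0)$. Let $\Xi_u$, $\Xi_v$ and $\Xi_{uv}$ be this sum restricted to $E_u$, $E_v$ and $E_u\cap E_v$. Observe that the compatible placements satisfying $E_v$ do not depend on $\xi(v)$.

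Fix $\xi$ outside $\{u,v\}$, so that $\Xi_{uv}$ is constant. If $u$ and $v$ are adjacent, we use $\Xi=\Xi_{uv}/\pi_\xi(E_u\cap E_v)$. By (1) we may take $\rho_{uv}=1/(3\Delta)+O(\Delta\theta)$.

If $u$ and $v$ are at distance $d\ge2$, write
$$\Xi=\frac{\Xi_u\Xi_v}{\Xi_{uv}}\,r_{uv},\qquad r_{uv}=\frac{\pi_\xi(E_u\mid E_v)}{\pi_\xi(E_u)}.$$
Here $\Xi_u$ depends only on $\xi(v)$, and $\Xi_v$ only on $\xi(u)$. So the pair law is a product law reweighted by $r_{uv}$. Always $|r_{uv}-1|=O(\Delta\theta)$.

For $d\ge3$ we use disagreement percolation [2]. Two conditionings of $\pi_\xi$ on the closed neighborhood of $v$ can be coupled so that the disagreements are connected to that neighborhood and are dominated by site percolation of density $\theta$. Reaching the closed neighborhood of $u$ requires an open path with at least $d-2$ vertices. Thus $|r_{uv}-1|=O((\Delta\theta)^{d-2})$. For vertices in different components, $r_{uv}=1$.

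At most $\Delta^d$ vertices lie at distance $d$ from $u$. Hence (1) gives $\sum_v\rho_{uv}\le1/2$ for small $\theta$, uniformly in $G$. The dynamics for $\nu$ is irreducible because $0$ is universal. By Lemma 5,
$$\operatorname{Var}_\nu\le2\mathcal E_\nu.\tag{3}$$

We now combine (2) and (3) by a two-scale argument of the kind used in [16]. The symbol $\lesssim$ hides constants independent of $G$ and $f$. All allowed single-site moves for $\pi$ have conditional probability bounded below. So $\mathcal E_\pi(f)$ is comparable to $\sum\pi(\sigma)(f(\sigma)-f(\sigma'))^2$, summed over pairs of colorings that differ at one vertex. Put $g(\xi)=\mathbb E_{\pi_\xi}f$. Then
$$\operatorname{Var}_\pi f=\mathbb E_\nu\operatorname{Var}_{\pi_\xi}f+\operatorname{Var}_\nu g,$$
and the first term is $\lesssim\mathcal E_\pi(f)$ by (2).

If $\xi$ and $\xi'$ differ only at $v$, then $\nu(\xi)$ and $\nu(\xi')$ are comparable, and
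$$g(\xi)-g(\xi')=\big(\mathbb E_{\pi_\xi}[f\mid E_v]-\mathbb E_{\pi_{\xi'}}[f\mid E_v]\big)-b_v(\xi)+b_v(\xi'),$$
where $b_v(\xi)=\operatorname{Cov}_{\pi_\xi}(f,1_{E_v})/\pi_\xi(E_v)$. Given $E_v$, the placement of rare colors has the same law for $\xi$ and $\xi'$. The bracket is therefore an average of differences of $f$ across recolorings of $v$. By Jensen's inequality, its total contribution to $\mathcal E_\nu(g)$ is $\lesssim\mathcal E_\pi(f)$.

Finally, for real numbers $t_v$, inequality (2) gives $\operatorname{Var}_{\pi_\xi}(\sum_vt_v1_{E_v})\le2(\Delta+1)^2\sum_vt_v^2$. Cauchy–Schwarz, with $t_v=\operatorname{Cov}_{\pi_\xi}(f,1_{E_v})$, then gives $\sum_vb_v(\xi)^2\lesssim\operatorname{Var}_{\pi_\xi}f$. Thus $\mathcal E_\nu(g)\lesssim\mathcal E_\pi(f)$, and (3) shows that $\lambda$ is rapid. The second assertion follows by compactness. $\square$

Tame vectors are supplied by random graphs whose matrix of edge probabilities has rank one.

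**Lemma 7** *For each $r$ there is a constant $M_r$ such that the following holds. Let $S$, with $|S|\ge2$, be partitioned into classes $C_1,\dots,C_r$, with parameters $w_i\in[2^{-1/2},1]$. Form a reflexive graph on $S\cup\{0\}$, with $0$ universal, by joining distinct colors $a\in C_i$ and $b\in C_j$ independently with probability $w_iw_j$. Suppose*
$$\ell:=\min_i|C_i|\,(w_i/\sqrt2)^\Delta\ \ge\ M_r\Delta^3\ln|S|.$$
*Consider the vectors with $\lambda(0)=1$ and $\lambda=t_i\ge0$ on $C_i$, where $\max_it_i=1$, and also those obtained from them by lowering the fugacity of one color of $S$. With probability at least $1-|S|^{-2}$, all these vectors are tame and satisfy $\lambda(\Gamma(F))\ge\ell/2$ whenever $|F|\le\Delta$.*

*Proof.* Write $w_a=w_i$ for $a\in C_i$, and $w_0=1$. Since $0$ imposes no constraint, it suffices to consider $F,F'\subseteq S$.

For $|F|\le\Delta$, the number $|\Gamma(F)\cap C_i|$ differs by at most $\Delta$ from a binomial variable, whose mean is within $\Delta$ of $m_i(F)=|C_i|\prod_{a\in F}w_aw_i\ge\ell$. By the Chernoff bound, it equals $(1\pm\frac1{10})m_i(F)$ except with probability $e^{-\Omega(\ell)}$. When this holds for all $i$ and $F$,
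$$\lambda(\Gamma(F))=(1\pm\tfrac15)\sum_it_im_i(F)\ge\ell/2.$$
Adding a color to $F$ at most halves each $m_i(F)$. So for every color $a$,
$$\lambda(\Gamma(F\cup\{a\}))\ge\lambda(\Gamma(F))/3\qquad\text{if }|F|\le\Delta-1.\tag{4}$$

Now fix $F,F'$ of size at most $\Delta-1$, and expose the edges that meet $F\cup F'$. This determines $X=\Gamma(F)$ and $Y=\Gamma(F')$. We bound the norm of the $X\times Y$ matrix
$$B_{ab}=\sqrt{\lambda(a)}\,(A_{ab}-w_aw_b)\sqrt{\lambda(b)}.$$
Put $s=\sqrt{\lambda(X)}+\sqrt{\lambda(Y)}$. The rows and columns indexed by $F\cup F'\cup\{0\}$ have Frobenius norm $O(\sqrt\Delta\,s)$. The entries with $a=b$ form a matrix of norm at most $1$.

Split the remaining entries according to the classes of $a$ and $b$, and according to whether $a<b$ or $a>b$ in a fixed order. In each part, the variables $A_{ab}-w_aw_b$ are independent, centered and bounded by $1$. An $m\times m'$ matrix with such entries has norm $O(\sqrt m+\sqrt{m'}+\sqrt\ell)$ except with probability $2e^{-\ell}$ [18, Thm. 4.4.5]. We have $t_i\le1$, $t_i|X\cap C_i|\le\lambda(X)$ and $t_j|Y\cap C_j|\le\lambda(Y)$. So after weighting, each part has norm $O(s)$, simultaneously for all the vectors $\lambda$. Thus $\|B\|=O_r(\sqrt\Delta\,s)$.

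The maximal correlation of the pair law on $X\times Y$ is the second singular value of the matrix
$$\frac{\sqrt{\lambda(a)}\,A_{ab}\sqrt{\lambda(b)}}{\sqrt{\lambda(\Gamma(F'\cup\{a\}))\,\lambda(\Gamma(F\cup\{b\}))}}.$$
Replacing $A_{ab}$ by $w_aw_b$ gives a matrix of rank one. By (4), the second singular value is therefore at most
$$\frac{3\|B\|}{\sqrt{\lambda(X)\lambda(Y)}}=O_r\big(\sqrt{\Delta/\ell}\big).$$
For large $M_r$, this is at most $1/(4\Delta)$, and a union bound over the at most $(|S|+1)^{2\Delta}$ choices of sets finishes the proof. $\square$

# 4 Dominant phases

Fix $\lambda>0$. A *phase* is a probability distribution $\gamma$ on ordered pairs of adjacent colors. Denote its marginals by $\alpha$ and $\beta$, and set
$$\Psi(\gamma)=\sum_c(\alpha_c+\beta_c)\ln\lambda(c)+\Delta\operatorname{Ent}(\gamma)-(\Delta-1)\big(\operatorname{Ent}(\alpha)+\operatorname{Ent}(\beta)\big),$$
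where $\operatorname{Ent}$ is Shannon entropy with natural logarithms. Let $\Psi^*$ be the maximum of $\Psi$, and call the maximizers *dominant*.

Galanis, Štefankovič and Vigoda [10] related dominant phases to tree recursions and matrix norms. They used this to control the second moment of $Z$ on random bipartite graphs. Lemma 8 and the moment calculation in Lemma 9 adapt their work. We give proofs, since we need statements with no nondegeneracy assumption on $\lambda$.

**Lemma 8** *Let $\gamma$ be dominant. Put $W=e^{\Psi^*/\Delta}$, $x_a=\lambda(a)^{1/\Delta}\alpha_a^{1-1/\Delta}$ and $y_b=\lambda(b)^{1/\Delta}\beta_b^{1-1/\Delta}$. Then*
$$\gamma(a,b)=\frac{x_aA_{ab}y_b}W,\qquad\alpha_a=\lambda(a)\Big(\frac{(Ay)_a}W\Big)^{\Delta},\qquad x_a=\lambda(a)\Big(\frac{(Ay)_a}W\Big)^{\Delta-1},\tag{5}$$
*and likewise with the two sides exchanged. Moreover, for all $S,T\subseteq V_H$,*
$$\gamma(S\times T)\le\big(\alpha(S)\beta(T)\big)^{1-1/\Delta}.\tag{6}$$

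*Proof.* Given any distributions $\tilde\alpha,\tilde\beta$ on colors, define $\tilde x,\tilde y$ by the same formulas. Suppose $\tilde W=\tilde x^TA\tilde y>0$, and let $\tilde\gamma(a,b)=\tilde x_aA_{ab}\tilde y_b/\tilde W$. Write $D$ for relative entropy. For any phase $\gamma'$ supported within the support of $\tilde\gamma$, expanding the logarithms gives
$$\Psi(\gamma')=\Delta\ln\tilde W-\Delta D(\gamma'\|\tilde\gamma)+(\Delta-1)\big(D(\alpha'\|\tilde\alpha)+D(\beta'\|\tilde\beta)\big).\tag{7}$$
Taking $\gamma'=\tilde\gamma$ shows that always $\tilde W\le W$. Taking $(\tilde\alpha,\tilde\beta,\gamma')=(\alpha,\beta,\gamma)$ then forces $\tilde W=W$ and $\tilde\gamma=\gamma$.

Thus $\alpha$ maximizes $\sum_a\tilde\alpha_a^{1-1/\Delta}\lambda(a)^{1/\Delta}(Ay)_a$ over distributions $\tilde\alpha$, with maximum $W$. The equality case of Hölder's inequality gives the rest of (5).

For (6), use (7) with $(\tilde\alpha,\tilde\beta)=(\alpha,\beta)$ and $\gamma'=\gamma(\cdot\mid S\times T)$. Then $D(\gamma'\|\gamma)=-\ln\gamma(S\times T)$, while $D(\alpha'\|\alpha)\ge-\ln\alpha(S)$ and $D(\beta'\|\beta)\ge-\ln\beta(T)$. Since $\Psi(\gamma')\le\Delta\ln W$, inequality (6) follows. $\square$

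**Lemma 9** *Suppose $A$ is invertible. Then every $\lambda\in\mathcal N$ has a unique dominant phase. This phase is symmetric and depends continuously on $\lambda\in\mathcal N$.*

*Proof.* We first show that there are finitely many dominant phases. Each is determined by a solution $(x,y)$ of the last equation in (5) and its mirror image. Since $A$ is invertible, there is a $c>0$ such that every complex solution satisfies
$$\|x\|_\infty\ge c\|y\|_\infty^{\Delta-1},\qquad\|y\|_\infty\ge c\|x\|_\infty^{\Delta-1}.$$
As $\Delta\ge3$, the solutions form a bounded complex affine algebraic set, and such a set is finite.

Let $G$ be the union of $\Delta$ independent uniform perfect matchings between two sets of size $n$. Merging parallel edges does not alter the colorings. The *profile* of a coloring is the pair $(\alpha,\beta)$ of its color frequencies on the two sides. The expected total weight of colorings with a given profile is
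$$\prod_c\lambda(c)^{n(\alpha_c+\beta_c)}\left[\binom n{n\alpha}\binom n{n\beta}\right]^{1-\Delta}\left[\sum_\gamma\binom n{n\gamma}\right]^\Delta=\exp\Big(n\max_\gamma\Psi(\gamma)+O(\log n)\Big).\tag{8}$$
Here $\gamma$ runs over phases with these marginals and with $n\gamma$ integral.

The power $Z^j$ is the partition function for $j$-tuples of colors, with coordinatewise adjacency and product fugacities. The corresponding functional is at most $j\Psi^*$. To see this, let $(X,Y)$ be a random pair of adjacent tuples, and put $U_i=(X_{<i},Y_{<i})$. Then
$$\operatorname{Ent}(X,Y)=\sum_i\operatorname{Ent}(X_i,Y_i\mid U_i),\qquad\operatorname{Ent}(X)\ge\sum_i\operatorname{Ent}(X_i\mid U_i),$$
and similarly for $Y$. So the functional is at most a sum of $j$ averages of values of $\Psi$. Consequently $\mathbb EZ^j\le e^{jn\Psi^*+o(n)}$.

Suppose that $\gamma^1\ne\gamma^2$ are dominant. Their pairs of marginals differ, because $\Psi$ is strictly concave when the marginals are fixed. By finiteness, there is an $r>0$ such that the marginals of every other dominant phase are at $\ell_1$ distance more than $2r$ from those of $\gamma^1$. Divide the colorings into $\Omega_1$, $\Omega_0$ and $\Omega_2$, according as the distance of the profile from the marginals of $\gamma^1$ is less than $r$, in $[r,2r]$, or more than $2r$. Let $Z_i$ be the weight of $\Omega_i$.

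By (8) and compactness, $\mathbb EZ_0\le e^{n(\Psi^*-c)}$ for some $c>0$ and all large $n$. Applying (8) for pairs of colors to a rounding of $\gamma^1\otimes\gamma^2$ gives $\mathbb E[Z_1Z_2]\ge e^{2n\Psi^*-o(n)}$. Also $\mathbb E[(Z_1Z_2)^2]\le\mathbb EZ^4\le e^{4n\Psi^*+o(n)}$. By the Paley–Zygmund inequality,
$$Z_1Z_2\ge e^{2n\Psi^*-o(n)}$$
with probability at least $e^{-o(n)}$. By Markov's inequality, the bounds $Z\le e^{n(\Psi^*+c/4)}$ and $Z_0\le e^{n(\Psi^*-3c/4)}$ fail with probability $e^{-\Omega(n)}$. So some $G$ satisfies all three.

For large $n$, any move that leaves $\Omega_1$ enters $\Omega_0$. The test function $1_{\Omega_1}$ shows that the gap is at most
$$\frac{\pi(\Omega_0)}{\pi(\Omega_1)\pi(\Omega_2)}=\frac{ZZ_0}{Z_1Z_2}\le e^{-cn/2+o(n)}.$$
Adding an isolated vertex covers odd orders, so $\lambda$ is torpid. This proves uniqueness on $\mathcal N$.

Symmetry follows because $\Psi$ is invariant under transposition. Continuity holds because a jointly continuous function is being maximized over a fixed compact set, with a unique maximizer. $\square$

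When $A$ is invertible, we therefore have a continuous function on $\mathcal N$,
$$q(\lambda)=\alpha^TA\alpha,$$
where $\alpha$ is the marginal of the dominant phase. It is the probability that two independent samples from $\alpha$ are adjacent. We record two estimates. Hölder's inequality, applied to $W=x^TAx$, gives
$$e^{\Psi^*}\le\lambda(V_H)^2\,q^{\Delta-1}.\tag{9}$$
Next, (5) gives
$$W^\Delta=\sum_a\lambda(a)(Ax)_a^\Delta=\sum_{b_1,\dots,b_\Delta}x_{b_1}\cdots x_{b_\Delta}\,\lambda(\Gamma(\{b_1,\dots,b_\Delta\})).$$
Hence, for any set $S$ of colors containing $0$ and any color $c$,
$$\alpha_c\le\Big(\frac{x(V_H)}{x(S)}\Big)^{\Delta}\,\frac{\lambda(c)}{\min\{\lambda(\Gamma(F)):F\subseteq S,\ |F|\le\Delta\}}.\tag{10}$$

The key point is that $q$ omits an interval. Let $e(S,T)$ count the ordered adjacent pairs in $S\times T$. Call $H$ *$(\delta,m)$-sparse* if
$$e(S,T)\le(\tfrac12+\delta)|S||T|+m(|S|+|T|)\qquad\text{for all }S,T\subseteq V_H.$$

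**Lemma 10** *Let $H$ be $(\delta,m)$-sparse with $A$ invertible, and let $\lambda\in\mathcal N$. Put $\tau=\delta/(2m)$, $K=\{c:\alpha_c>\tau\}$ and $\kappa=\alpha(K)$. Then*
$$q\le1-\tfrac12(1-\kappa)^2+2\delta.\tag{11}$$
*Moreover,*
$$q\ge\tfrac12+3\delta\quad\Longrightarrow\quad\sqrt q\ge\tau^{1/(\Delta-1)}-8\delta^{-1}\Delta^{-1/3}.\tag{12}$$

*Proof.* Let $S_t=\{c\notin K:\alpha_c>t\}$. The pairs of colors outside $K$ contribute
$$\int_0^\tau\!\!\int_0^\tau e(S_s,S_t)\,ds\,dt\le(\tfrac12+\delta)(1-\kappa)^2+2m\tau$$
to $q$. The other pairs contribute at most $1-(1-\kappa)^2$. This proves (11). In particular, $q\ge\frac12+3\delta$ implies $\kappa\ge\delta$.

Put $\eta=\Delta^{-1/3}$. Since $z^{1-1/\Delta}\le z+1/\Delta$, inequality (6) gives $\gamma(S\times T)\le\alpha(S)\alpha(T)+\eta^3$. Complementing $T$ gives the matching lower bound. By bilinearity,
$$\big|\mathbb E_\gamma[f(a)g(b)]-\mathbb E_\alpha f\ \mathbb E_\alpha g\big|\le\eta^3\qquad\text{for all }f,g:V_H\to[0,1].\tag{13}$$
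Taking $S=\{c\}$ and $T=\Gamma(\{c\})$ in (6) gives
$$\alpha(\Gamma(\{c\}))\ge\alpha_c^{1/(\Delta-1)}.\tag{14}$$

On the support of $\alpha$, define $u_a=\alpha_a\sqrt W/x_a$. By (5),
$$\alpha_a\alpha_bA_{ab}=\gamma(a,b)\,u_au_b.$$
We claim that $u$ is rarely much larger than $1$. For $J=\{a:u_a>1+\eta\}$ we have
$$\alpha(J)^2-\eta^3\le\gamma(J\times J)\le\frac{\alpha(J)^2}{(1+\eta)^2}\le(1-\eta/2)\,\alpha(J)^2,$$
so $\alpha(J)\le3\eta/2$.

Let $\hat u=\min(u,1)$ and $\bar u=\mathbb E_\alpha\hat u$. By (13), $q=\mathbb E_\gamma[u_au_b]\ge\bar u^2-\eta^3$, so $\bar u\le\sqrt q+\eta$. Now use (14), discard the pairs that meet $J$, and apply (13) again:
$$\begin{aligned}\kappa\,\tau^{1/(\Delta-1)}&\le\sum_{a\in K}\sum_b\alpha_a\alpha_bA_{ab}\\&\le2\alpha(J)+(1+\eta)^2\,\mathbb E_\gamma[1_K(a)\hat u_b]\\&\le3\eta+3\eta+\kappa\bar u+\eta^3\\&\le\kappa\sqrt q+8\eta.\end{aligned}$$
Dividing by $\kappa\ge\delta$ proves (12). $\square$

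# 5 Proof of Theorem 1

Let $H$ consist of a universal color $0$ and a uniformly random reflexive graph on a set $V'$ of $h-1$ further colors. By F1, and since the universal color has $h$ possible labels, it suffices to prove the assertions with probability $1-o(1)$ in this model. Fix $0<\delta\le1/100$ such that
$$\tfrac12+4\delta\le2^{-2/(2+\varepsilon)}.$$

**Properties of $H$.** Subtract row $0$ of $A$ from the other rows. This shows that $\det A=\det(A_{ab}-1)_{a,b\in V'}$. By F2, $A$ is invertible with probability $1-o(1)$.

For nonempty $S,T\subseteq V'$, Hoeffding's inequality shows that the non-loop part of $e(S,T)$ exceeds $\frac12|S||T|+t$ with probability at most $\exp(-t^2/(|S||T|))$. Take $t=\delta|S||T|+\delta^{-1}(|S|+|T|)\ln h$. The probability is then at most $h^{-4(|S|+|T|)}$, and its sum over all $S,T$ is $o(1)$. Loops and the color $0$ add at most $2(|S|+|T|)$ pairs. So we may assume that $H$ is $(\delta,m)$-sparse with
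$$m=\delta^{-1}\ln h+2.\tag{15}$$
In Lemma 10 we then have $\tau=\Theta(1/\log h)$.

**Part (a).** Apply Lemma 7 with the single class $V'$, parameter $2^{-1/2}$, and $\Delta=\lfloor(1-\varepsilon)\lg h\rfloor$. Here $\ell\ge h^\varepsilon/2$. With probability $1-o(1)$, the vector $\mathbf 1$ is tame, and hence rapid at this and all smaller degrees. We also obtain
$$|\Gamma(F)|\ge h^\varepsilon/4\qquad\text{whenever }|F|\le(1-\varepsilon)\lg h.\tag{16}$$

Now let $\Delta\ge(1+\varepsilon)\lg h$, and suppose that $\mathbf 1\in\mathcal N$. The phase with color $0$ on one side and a uniform color on the other shows that $\Psi^*\ge\ln h$. By (9),
$$q\ge h^{-1/(\Delta-1)}\ge2^{-1/(1+\varepsilon)}-o(1)\ge\tfrac12+3\delta.$$
Then (12) gives $q\ge1-o(1)$, and (11) gives $1-\kappa\le1/4$. Since $|K|\le1/\tau$ and $\operatorname{Ent}(\gamma)\le2\operatorname{Ent}(\alpha)$,
$$\Psi^*\le2\operatorname{Ent}(\alpha)\le2\big(\ln2+\ln(1/\tau)+\tfrac14\ln h\big)<\ln h.$$
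This is a contradiction, so $\mathbf 1$ is torpid.

**Part (b).** We may take $\Delta=\lfloor(2-\varepsilon)\lg\lg h\rfloor$. The plan is to move the fugacity onto a small set $D$ of edge density $1/2$, and from there onto a clique $C$. We arrange for the density between $C$ and $D$ to be $2^{-1/2}$, so that the three densities form a matrix of rank one. This choice is responsible for the constant $2$ in the theorem.

Let $k=\lfloor\frac12\lg h\rfloor$. Choose $c_1,\dots,c_k\in V'$ in turn, exposing the edges at each color when it is chosen. Each time, take the first unused color adjacent to all earlier choices, or the first unused color if there is none.

At each stage, group the unused colors by their pattern of adjacencies to the chosen ones. Every step splits each group by fair coin tosses. By Chernoff bounds, with probability $1-o(1)$ both parts of every split have at least $2/5$ of the size of the group. Each of the $2^k$ final patterns then occurs at least $(h-1)(2/5)^k\ge h^{1/3}$ times, and $C=\{c_1,\dots,c_k\}$ is a clique.

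Independently sample $k^2$ patterns in $\{0,1\}^k$, with independent coordinates equal to $1$ with probability $2^{-1/2}$. Choose distinct colors of $V'\setminus C$ having these patterns, and call the resulting set $D$. No edge within $V'\setminus C$ has been exposed. So the graph on $C\cup D\cup\{0\}$ has the distribution of Lemma 7, with parameter $1$ on $C$ and $2^{-1/2}$ on $D$. For this graph,
$$\ell=\min\big(k\,2^{-\Delta/2},\ k^2\,2^{-\Delta}\big)=\Omega\big((\log h)^{\varepsilon/2}\big),$$
while $\Delta^3\ln|C\cup D|=O((\log\log h)^4)$. The conclusion of Lemma 7 thus holds with probability $1-o(1)$.

Next form a chain $V'=S_0\supset S_1\supset\dots\supset D$. First delete $c_1,\dots,c_k$ in order, and then delete the other colors outside $D$ in a fixed order. Each $S_j$ is determined without examining an edge inside it, so it spans a uniformly random reflexive graph. The hypothesis of Lemma 7 with one class holds at every size $s\ge k^2$. Hence its conclusion holds for all the $S_j$, except with probability $o(1)+\sum_{s\ge k^2}s^{-2}=o(1)$.

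Start at $\mathbf 1$, keep $\lambda(0)=1$, and proceed continuously as follows.

1. Lower the fugacities of the colors of $V'\setminus D$ to zero, one at a time, in the order of the chain.
2. Raise the common fugacity of $C$ from $0$ to $1$.
3. Lower the common fugacity of $D$ from $1$ to $0$.
4. Lower the common fugacity of $C$ from $1$ to $0$.

The vectors in the first three stages are tame by Lemma 7. Those in the last stage are tame because their support is a reflexive clique, so every pair law is a product. By Lemma 6, adding $\zeta\mathbf 1$ for small $\zeta>0$ moves the entire path into $\mathcal R$. The new path begins at a multiple of $\mathbf 1$ and ends in $\mathcal B$.

**Part (c).** Since $\mathcal N$ shrinks as the degree grows, we may take $\Delta=\lceil(2+\varepsilon)\lg\lg h\rceil$. Then
$$\tau^{2/(\Delta-1)}=2^{-2/(2+\varepsilon)}+o(1)\ge\tfrac12+4\delta-o(1).$$
By (12), for large $h$ the continuous function $q$ does not take the value $\frac12+3\delta$ anywhere on $\mathcal N$.

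At $\lambda=\mathbf 1$, inequality (10) with $S=V_H$ and (16) give $\alpha_c\le4h^{-\varepsilon}\le\tau$ for all $c$. So $\kappa=0$, and (11) gives $q\le\frac12+2\delta$.

If $\lambda\in\mathcal N$ is skewed, let $c$ carry at least half of the fugacity. The phase concentrated on $(c,c)$ gives $e^{\Psi^*}\ge\lambda(V_H)^2/4$. By (9), $q\ge4^{-1/(\Delta-1)}>\frac12+3\delta$.

Thus no connected subset of $\mathcal N$ contains both $\mathbf 1$ and a skewed vector. This completes the proof of Theorem 1. $\square$

# 6 Proof of Theorem 3

After barycentric subdivision, we may assume that the simplices of $\Sigma$ are exactly the cliques of its $1$-skeleton. Let its vertices be $1,\dots,k$, and put $\delta=1/100$.

The reflexive graph $H$ consists of a universal color $0$ and blocks $C_1,\dots,C_k$, each of size $4^\Delta$. Distinct colors of $C_i$ and $C_j$ are joined independently with probability $1/2$ if $i=j$ or if $ij$ is an edge of $\Sigma$. Otherwise they are not joined. As $\Delta\to\infty$ with $\Sigma$ fixed, the following hold with probability $1-o(1)$.

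1. *The matrix $A$ is invertible.* As before, consider $(A_{ab}-1)_{a,b\ne0}$. Expose the edges between blocks, and then the blocks in order. Each successive Schur complement is the new random block plus a fixed symmetric matrix, so F2 applies to it.
2. *The graph $H$ is $(\delta,m)$-sparse with $m=O(\Delta+\log k)$.* This follows from (15), since sparseness is preserved by deleting edges.
3. *For every simplex of $\Sigma$, the conclusion of Lemma 7 holds for the union of its blocks, with $\ell=2^\Delta$.*

Fix such an $H$, with $\Delta$ large. Since $\tau^{1/(\Delta-1)}\to1$, inequality (12) shows that $q\ne3/4$ on $\mathcal N$. Thus $\mathcal N^-=\{\lambda\in\mathcal N:q<3/4\}$ is both open and closed in $\mathcal N$. Let $p$ be constant on its complement.

For $\lambda\in\mathcal N^-$, put $a_i=\alpha(C_i)$. Since $q\ge\alpha_0$, we have $\sum_ia_i>1/4$. If $\Delta\ge16k^2$, some $a_i$ therefore exceeds $\Delta^{-1/2}$. If $i\ne j$ and $ij$ is not an edge of $\Sigma$, then $\gamma(C_i\times C_j)=0$, and (13) gives $a_ia_j\le1/\Delta$. So the indices with $a_i>\Delta^{-1/2}$ form a simplex. Define $p(\lambda)$ to be the point of $|\Sigma|$ whose barycentric coordinates are proportional to
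$$\max(a_i-\Delta^{-1/2},\,0).$$
The map $p$ is continuous by Lemma 9.

For $z\in|\Sigma|$ with barycentric coordinates $z_i$, let $\lambda_z(0)=1$ and let $\lambda_z=z_i/\max_jz_j$ on $C_i$. These vectors form a compact tame set. By Lemma 6, for small $\zeta>0$ the formula
$$\iota(z)=\lambda_z+\zeta\mathbf 1$$
defines a continuous map into $\mathcal R$.

Consider the dominant phase at $\iota(z)$, and let $S$ be the support of $\lambda_z$. Since $(Ax)_c\le(Ax)_0$, equation (5) gives $x_c\le\zeta x_0$ and $\alpha_c\le\zeta$ for $c\notin S$. For small $\zeta$, uniformly in $z$, it follows that $(x(V_H)/x(S))^\Delta\le2$. Then (10) and property 3 give $\alpha_c\le8\cdot2^{-\Delta}\le\tau$ for all $c$. By (11), $\iota(z)\in\mathcal N^-$.

Moreover, if $z_i=0$ then $a_i\le4^\Delta\zeta<\Delta^{-1/2}$ for small $\zeta$. So $p(\iota(z))$ lies in the smallest closed simplex containing $z$. The straight-line homotopy therefore joins $p\circ\iota$ to the identity.

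Finally, suppose that $\Sigma$ consists of $k$ isolated points. We must remove the dependence of $\Delta_0$ on $k$. Choose the blocks one after another. Require each to be $(\delta,m_0)$-sparse with $m_0=O(\Delta)$, to satisfy the conclusion of Lemma 7 with one class, and to make the next Schur complement invertible. These requirements hold with probability $1-o(1)$ as $\Delta\to\infty$, uniformly over the earlier choices. There are no edges between blocks, so summing over blocks shows that $H$ is $(\delta,m_0+1)$-sparse.

The only other use of $k$ in the choice of $\Delta$ was to find an $i$ with $a_i>\Delta^{-1/2}$. Suppose there is none, and let $\Delta>144$. Each $a_i$ is then less than $1/12$, and their sum exceeds $1/4$. So the blocks can be divided into two groups, each of mass at least $1/12$. There are no edges between the groups, and (13) gives $1/144\le1/\Delta$, a contradiction. Hence an absolute $\Delta_0$ suffices. $\square$

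# References

[1] N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *Proc. 61st FOCS*, 2020.

[2] J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Ann. Probab.*, 22:749–763, 1994.

[3] A. Bonato, G. Kemkes and P. Prałat. Almost all cop-win graphs contain a universal vertex. *Discrete Math.*, 312:1652–1657, 2012.

[4] G. R. Brightwell, O. Häggström and P. Winkler. Nonmonotonic behavior in hard-core and Widom–Rowlinson models. *J. Statist. Phys.*, 94:415–435, 1999.

[5] G. R. Brightwell and P. Winkler. Gibbs measures and dismantlable graphs. *J. Combin. Theory Ser. B*, 78:141–166, 2000.

[6] Z. Chen, K. Liu and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. In *Proc. 53rd STOC*, 2021.

[7] C. Cooper, M. Dyer and A. Frieze. On Markov chains for randomly $H$-coloring a graph. *J. Algorithms*, 39:117–134, 2001.

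[8] K. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 135:395–413, 2006.

[9] M. Dyer, M. Jerrum and E. Vigoda. Rapidly mixing Markov chains for dismantleable constraint graphs. In *Proc. RANDOM 2002*, LNCS 2483, Springer, 2002.

[10] A. Galanis, D. Štefankovič and E. Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. *J. ACM*, 62(6), 2015.

[11] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Statist. Phys.*, 46:1159–1194, 1987.

[12] M. Jenssen and P. Keevash. Homomorphisms from the torus. *Adv. Math.*, 430:109212, 2023.

[13] S. Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Statist. Phys.*, 52:627–638, 1988.

[14] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

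[15] L. Li, P. Lu and Y. Yin. Correlation decay up to uniqueness in spin systems. In *Proc. 24th SODA*, 2013.

[16] S. L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.*, 156:399–433, 1993.

[17] E. Mossel, D. Weitz and N. Wormald. On the hardness of sampling independent sets beyond the tree threshold. *Probab. Theory Related Fields*, 143:401–439, 2009.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] D. Weitz. Counting independent sets up to the tree threshold. In *Proc. 38th STOC*, 2006.
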